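# CONDITIONS FOR ESTIMATING CONDITIONAL QUANTILES AND OTHER PARAMETERS FROM ERGODIC DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

The question examined here is which parameters of the marginal distribution can be estimated when the data are only known to be stationary and ergodic. For an arbitrary family of distributions on a Polish space, a necessary and sufficient condition is proved for the existence of an almost surely consistent estimator that is continuous in the observations. For families with locally bounded likelihood ratios the condition reduces to weak continuity, and it is then necessary even for Borel estimators consistent in probability. For a bounded response, and an explanatory variable whose distribution is uniformly comparable to a known one, conditional quantiles can be estimated exactly when a single number, the Bayes risk, can be estimated. In that case a kernel neural network with a data-driven smoothing parameter estimates them. Several examples with exact answers are worked out.

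*Keywords:* conditional quantile, ergodic data, consistency, kernel estimators, neural networks.

## 1. Introduction

Conditional quantiles are the optimal decisions under asymmetric linear losses, and in engineering they must usually be learned from a single record of a running system. Such data are dependent, and a bound on the strength of the dependence is seldom available. It is therefore natural to assume only that time averages converge.

This viewpoint is taken in paper (KULCZYCKI and SCHIØLER, 1999). A kernel neural network is shown there to recover the conditional distribution function at its points of continuity, provided that the empirical distributions converge. The result is an iterated limit: first the sample size $m$ tends to infinity, and then the smoothing parameter $r$ tends to zero. A user has one finite sample and must choose $r$ from it. This raises the question of when a single limit can be attained, by that network or by any other method.

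Some restriction is needed. No procedure estimates every density (ADAMS and NOBEL, 1998) or every regression function (NOBEL, 1999) from all ergodic processes. Positive results exist under a known Lipschitz bound (YAKOWITZ et al, 1999), a known bound on the variation (MORVAI et al, 1999), or additive noise with known mixing rates (NOBEL and ADAMS, 2001). For independent data, general criteria of estimability and testability are given in papers (LE CAM and SCHWARTZ, 1960; DEMBO and PERES, 1994). For ergodic data, the closest works are (NOBEL, 2006), with sufficient conditions for testing, and (RYABKO, 2012), with a criterion for tests of prescribed level on finite alphabets. These works do not determine which parameters of a given family of marginal distributions can be estimated when the dependence is unrestricted.

That question is answered here for almost sure convergence and estimators continuous in the data, with no assumption on the family (Theorem 1). The answer differs both from weak continuity and from the answer for independent data. For instance, a real function of $\theta$ can be estimated from all ergodic data with

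- Bernoulli($\theta$) marginals, $0<\theta<1$, exactly when it is continuous;
- Poisson($\theta$) marginals exactly when it is left continuous;
- normal $N(\theta,1)$ marginals exactly when it is a pointwise limit of continuous functions.

Theorem 2 treats arbitrary Borel estimators when likelihood ratios are locally bounded. Theorems 3 and 4 concern conditional quantiles of a bounded response, with a design uniformly comparable to a known distribution. The first reduces their estimation to that of the Bayes risk. The second settles the case of an atomless design and a conditional distribution that varies arbitrarily within a compact family, again for continuous estimators.

The proof of Theorem 1 uses category in the space of stationary laws (PARTHASARATHY, 1961) to obtain an analogue of the locking sequences of inductive inference (BLUM and BLUM, 1975). A minimax argument, related to the duality between modulus and plans in paper (AMBROSIO et al, 2015), converts this into a moment inequality. The form of the criterion is modelled on the description of the first Baire class in paper (LEE et al, 2001).

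Section 2 collects the definitions, and the theorems are stated in Section 3. Section 4 contains examples, and Section 5 lists what remains open. The proofs are placed in the appendix.

## 2. Mathematical Preliminaries

Let $Z$ be a complete separable metric space with metric $\varrho\le1$. Let $\mathcal M$ be the set of its Borel probability measures, and write $\nu g=\int g\,d\nu$. Weak convergence in $\mathcal M$ is metrised by the Kantorovich distance

$$W(\nu,\nu')=\min E\varrho(z,z')=\sup(\nu f-\nu'f), \tag{1}$$

where the minimum is over couplings and the supremum is over 1-Lipschitz functions. The distance between two sets is the infimum of the distances between their elements.

A *model* is any set $\mathcal D\subset\mathcal M$. A *parameter* is any map $T$ from $\mathcal D$ to a separable Banach space $Y$. An *estimator* is a sequence of Borel maps $T_m:Z^m\to Y$, and it is called *continuous* if every $T_m$ is continuous. It is *strongly consistent* if $T_m(z_1,\dots,z_m)\to T(\mu)$ almost surely for every stationary ergodic process $\{z_i\}$ with marginal distribution $\mu\in\mathcal D$. It is *weakly consistent* if the same holds in probability. The empirical measure is

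$$\mu_m=\frac1m\sum_{i=1}^m\delta_{z_i}. \tag{2}$$

A *moment neighbourhood* of $\mu$ is a set

$$N=\{\nu\in\mathcal M:\ \nu g_1<1,\dots,\nu g_k<1\}, \tag{3}$$

where the functions $g_j:Z\to[0,\infty]$ are Borel and $\mu g_j<1$. They may be unbounded. Three properties will be used.

1. Finite intersections of moment neighbourhoods of $\mu$ are moment neighbourhoods of $\mu$, and every weak neighbourhood of $\mu$ contains one.
2. For an ergodic process with marginal $\mu$, almost surely $\mu_m\in N$ for all large $m$. This is Birkhoff's theorem.
3. Every $\nu\in N$ is a weak limit of finitely supported members of $N$. To see this, apply property 2 to an independent sample from $\nu$.

For conditional quantiles take $z=(w,v)\in Z=[0,1]\times\mathbb R^d$. Denote by $P_v$, $F_\mu(t|v)$ and $q_\mu(p|v)$ the distribution of $v$, the conditional distribution function and the conditional quantile of order $p$ under $\mu$. In this setting it is assumed that

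$$\lambda/c\le P_v\le c\lambda\qquad\text{for all }\mu\in\mathcal D, \tag{4}$$

with a known constant $c\ge 1$ and a known probability measure $\lambda$, which need not have a density.

With $\phi(x)=\exp(-|x|^2)$ and $S(x)=1/(1+e^{-x})$, put

$$F^r_\nu(t|v)=\frac{\int S\big(\frac{t-w}r\big)\,\phi\big(\frac{v-y}r\big)\,d\nu(w,y)}{\int\phi\big(\frac{v-y}r\big)\,d\nu(w,y)}. \tag{5}$$

For $\nu=\mu_m$ this is the network of Kulczycki and Schiøler. Let $q^r_\nu$ be its quantile function, clipped to $[0,1]$. Quantile functions are regarded as elements of $Y=L^1(dp\,d\lambda)$. For any two conditional distributions on $[0,1]$,

$$\|q-q'\|=\int\!\!\int_0^1|q-q'|\,dp\,d\lambda=\int\!\!\int_0^1|F-F'|\,dt\,d\lambda. \tag{6}$$

Finally, define

$$R(\mu)=\frac12\int\!\!\int_0^1F_\mu(t|v)\big(1-F_\mu(t|v)\big)\,dt\,dP_v(v). \tag{7}$$

This is the Bayes risk of predicting $w$ from $v$ when underestimation costs $p$ per unit and overestimation costs $1-p$, averaged over $p\in(0,1)$ (see GNEITING and RANJAN, 2011).

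## 3. Conditions for Consistent Estimation

The main result contains no assumption on the model or on the parameter.

**THEOREM 1** *A parameter $T:\mathcal D\to Y$ has a continuous strongly consistent estimator if and only if the following holds. For every $\varepsilon>0$ one can assign to each $\mu\in\mathcal D$ a moment neighbourhood $N_\mu$ and a number $\delta_\mu>0$ so that, for all $\mu,\mu'\in\mathcal D$,*

$$W(N_\mu,N_{\mu'})<\min(\delta_\mu,\delta_{\mu'})\quad\Longrightarrow\quad\|T(\mu)-T(\mu')\|\le\varepsilon. \tag{8}$$

*In that case the estimator can be chosen to depend only on $m$ and $\mu_m$.* ∎

Condition (8) does not refer to processes. The theorem also shows that, for the existence of such an estimator, the order of the observations is of no help.

If $\mu'\in N_\mu$, then the two neighbourhoods in (8) intersect. Hence (8) implies

$$\|T(\mu')-T(\mu)\|\le\varepsilon\qquad\text{for all }\mu'\in N_\mu\cap\mathcal D. \tag{9}$$

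Thus, at each distribution, finitely many moment inequalities must determine the parameter to any prescribed accuracy.

Condition (9) depends only on the Borel structure of $Z$. It is therefore also necessary for strongly consistent estimators that see each observation through a countable Borel partition, which may vary with $m$. Such estimators become continuous after a change of Polish topology that preserves the Borel sets (KECHRIS, 1995, Section 13).

Call a model *locally bounded* if every $\mu\in\mathcal D$ has a weak neighbourhood $U$ and a constant $C$ such that $\nu\le C\mu$ for all $\nu\in U\cap\mathcal D$. Families of densities lying between two positive constants are examples.

**THEOREM 2**

*(i) For any model, $T$ is weakly continuous if and only if some estimator converges to $T(\mu)$ along every sequence whose empirical measures converge weakly to a member $\mu$ of $\mathcal D$. This estimator can be taken continuous.*

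*(ii) Suppose that $T$ has a weakly consistent Borel estimator. If $\mu,\nu_k\in\mathcal D$, $\nu_k\to\mu$ weakly, and $\nu_k\le C\mu$ for a constant $C$, then $T(\nu_k)\to T(\mu)$.*

*Consequently, for a locally bounded model, the existence of a weakly consistent Borel estimator, condition (8), and weak continuity of $T$ are equivalent.* ∎

Part (i) is elementary and corresponds to the hypothesis on the data made by Kulczycki and Schiøler. Part (ii) is a general form of the obstruction found in paper (ADAMS and NOBEL, 1998).

For conditional quantiles, the criterion needs to be checked for one real parameter only.

**THEOREM 3** *Let a model on $[0,1]\times\mathbb R^d$ satisfy (4). The parameter $q_\mu$ has a strongly consistent estimator if and only if $R(\mu)$ has one. This holds both within the class of continuous estimators and within the class of Borel estimators.*

*When such an estimator exists, there are Borel functions $r_m=r_m(z_1,\dots,z_m)$ such that*

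$$\lim_{m\to\infty}\|q^{r_m}_{\mu_m}-q_\mu\|=0\quad\text{almost surely} \tag{10}$$

*for every stationary ergodic process with marginal $\mu\in\mathcal D$.* ∎

Under (4), the network (5) therefore attains a single limit whenever any method does. The last theorem concerns models with no smoothness in $v$.

**THEOREM 4** *Let $\lambda$ have no atoms, and let $\mathcal K$ be a weakly compact set of distributions on $[0,1]$. Let $\mathcal D$ consist of all $\mu$ that satisfy (4) and whose conditional distribution belongs to $\mathcal K$ for almost every $v$. Then $q_\mu$ has a continuous strongly consistent estimator if and only if no $K_0\in\mathcal K$ can be written as*

$$K_0=\int_{\mathcal K}K\,d\gamma(K) \tag{11}$$

*with a probability measure $\gamma$ other than the point mass at $K_0$.* ∎

## 4. Examples

**Uniform noise.** The numerical example of Kulczycki and Schiøler has the form

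$$w=f(v)+s(v)\,e, \tag{12}$$

with $e$ uniform on $[-0.5,0.5]$ and independent of $v$. Suppose that $f$ and $s$ are unknown Borel functions, that $0<a\le s\le b\le1$, and that $w\in[0,1]$. Let (4) hold with an atomless $\lambda$. Only the marginal distribution is prescribed by (12), so the noise may depend arbitrarily on the other observations.

A continuous strongly consistent estimator of the conditional quantiles then exists *if and only if $b<2a$*.

Indeed, if $b\ge2a$, the uniform distribution on an interval of length $2a$ is the mixture of those on its two halves. Now let $b<2a$, and suppose that the uniform distribution on $I$ is a mixture of those on intervals $J$. Almost all $J$ lie in $I$, so they contain its central subinterval $I_0$ of length $2a-|I|>0$. They give $I_0$ the mass $|I_0|/|J|\ge|I_0|/|I|$, which forces $J=I$ almost surely. Theorem 4 applies in both cases.

**A smooth family and the effect of a tail.** For $k=0,1,2,\dots$ let $\nu_k$ have the density

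$$1+\tfrac12(2w-1)\sin2\pi kv \tag{13}$$

on the unit square. Then $\nu_k\to\nu_0$ and $\nu_k\le2\nu_0$, while $\|q_{\nu_k}-q_{\nu_0}\|=1/(6\pi)$ for $k\ge1$. By Theorem 2, no estimator of the conditional quantiles is weakly consistent on this family.

For $k\ge1$ replace $\nu_k$ by $\tilde\nu_k=(1-2^{-k})\nu_k+2^{-k}\sigma$, where $\sigma$ has the density $\frac12w^{-1/2}$. The quantiles are still not weakly continuous, but they can now be estimated from all ergodic data.

To verify (8), put $g=\frac13w^{-1/2}$, $N_0=\{\nu:\nu g<1\}$ and $\delta_0=1$. The function $g$ is lower semicontinuous and $\tilde\nu_kg=\infty$. Hence $\tilde\nu_k$ has a positive distance $3\delta_k$ from the union of $N_0$ and the other $\tilde\nu_l$. If $N_k$ is chosen within distance $\delta_k$ of $\tilde\nu_k$, the premise of (8) never holds for distinct members.

**Three classical families.** The three statements in the introduction hold for continuous and for Borel estimators alike. Theorem 2 gives the Bernoulli case. It also gives necessity in the Poisson case, because $\mu_{\theta'}\le e^\theta\mu_\theta$ for $\theta'<\theta$. Necessity in the normal case follows from independent sampling, under which $\tan E_\theta\arctan T_m$ is continuous in $\theta$ and converges to $T(\theta)$.

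For sufficiency fix $\varepsilon>0$. There are numbers $\kappa(\theta)>0$ such that any pair with $|T(\theta)-T(\theta')|>\varepsilon$ can be labelled to satisfy

$$|\theta-\theta'|\ge\kappa(\theta'), \tag{14}$$

and in the Poisson case also $\theta<\theta'$. For left continuous $T$ this is immediate. If $T=\lim f_n$ with continuous $f_n$, choose $n(\theta)$ so that $|f_n(\theta)-T(\theta)|\le\varepsilon/3$ for $n\ge n(\theta)$. Let $f_{n(\theta)}$ differ from its value at $\theta$ by at most $\varepsilon/3$ within distance $\kappa(\theta)$, and label the pair so that $n(\theta')\ge n(\theta)$.

Use the metric $\min(1,|z-z'|)$ on $\mathbb R$ and the functions

$$h_k(z)=(1-|z-k|)_+,\qquad g_\theta=\sum_k\frac{h_k}{4(1+k^2)\,\mu_\theta h_k}, \tag{15}$$

where $k$ runs over the integers with $\mu_\theta h_k>0$. Then $\mu_\theta g_\theta<1$, and $\nu g_\theta<1$ implies $\nu h_k<4(1+k^2)\mu_\theta h_k$.

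The ratio $\mu_\theta h_k/\mu_{\theta'}h_k$ decays exponentially as $k\to\infty$, uniformly in $\theta\le\theta'-\kappa(\theta')$. For one $k$, depending only on $\theta'$, all such $\nu$ therefore satisfy $W(\nu,\mu_{\theta'})\ge\frac12\mu_{\theta'}h_k$. In the normal case the range $\theta\ge\theta'+\kappa(\theta')$ is treated in the same way with $k\to-\infty$.

Let $2\delta_{\theta'}$ be the resulting positive lower bound. Choose $N_\theta$ inside $\{\nu:\nu g_\theta<1\}$ and within distance $\delta_\theta$ of $\mu_\theta$. Every pair labelled as above has $W(N_\theta,N_{\theta'})\ge\delta_{\theta'}$, so (8) holds.

In particular, the lower median of a Poisson distribution can be estimated from all ergodic data, while the upper median cannot.

**Continuity cannot be dropped from Theorem 1.** On the circle $\mathbb R/\mathbb Z$, let $\mathcal D$ consist of Lebesgue measure $\mu$ and the uniform distributions on cosets of subgroups of prime order. Put $T(\mu)=0$ and $T=1$ otherwise. The Borel estimator that reports whether the sample lies in one such coset is strongly consistent. Indeed, two distinct points lie in at most one such coset, and an ergodic path with marginal $\mu$ is dense.

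Nevertheless (9) fails. For integrable $g$, the average of $g$ over the coset through $x$ tends to $\mu g$ in $L^1(dx)$ as the order grows. Every moment neighbourhood of $\mu$ thus contains a coset distribution.

## 5. Conclusion

The parameters of a marginal distribution that admit a continuous estimator, almost surely consistent for all stationary ergodic data, have been characterised for arbitrary models. For conditional quantiles of a bounded response under condition (4), the question reduces to the Bayes risk, and the kernel network can be made consistent whenever any estimator is.

Three matters are not settled here. Outside locally bounded models, no general criterion is given for all Borel estimators, nor for convergence in probability. Also, the sufficiency results apply to vectors formed from consecutive values of one time series, but the necessity proofs do not preserve that overlapping structure.

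## Appendix

*(Proofs of Theorems 1–4)*

### A.1. Sufficiency in Theorem 1

Fix $\varepsilon$ and an assignment satisfying (8). For each $m$ take a locally finite continuous partition of unity $\{\chi_s\}$ on $\mathcal M$ whose supports have diameter less than $1/m$. If the support of $\chi_s$ meets $N_{\mu'}$ for some $\mu'$ with $\delta_{\mu'}\ge1/m$, choose one such $\mu'$ and put $y_s=T(\mu')$. Otherwise put $y_s=0$. The map $\tau_m=\sum_s\chi_sy_s$ is continuous.

Let $\nu\in N_\mu$ and $m\ge1/\delta_\mu$. If $\chi_s(\nu)>0$, then $y_s=T(\mu')$ for some $\mu'$ with

$$W(N_\mu,N_{\mu'})<1/m\le\min(\delta_\mu,\delta_{\mu'}).$$

Hence $\|\tau_m(\nu)-T(\mu)\|\le\varepsilon$. By property 2 of Section 2, almost surely the estimator $\tau_m(\mu_m)$ has error at most $\varepsilon$ for all large $m$.

Denote this estimator for $\varepsilon=2^{-l}$ by $\tau^l_m$. Let $c_l$ be the radial retraction of $Y$ onto the ball of radius $2^{1-l}$ about zero, and set

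$$T_m=\tau^1_m+\sum_{l\ge1}c_l\big(\tau^{l+1}_m-\tau^l_m\big). \tag{16}$$

The series converges uniformly, so $T_m$ is continuous. Once $\|\tau_m^l-T(\mu)\|\le2^{-l}$ for all $l\le L$, the terms with $l<L$ are unchanged by the retractions and telescope. Then $\|T_m-T(\mu)\|\le5\cdot2^{-L}$. This proves strong consistency.

### A.2. Stationary Laws

Let $\mathcal S$ be the set of stationary laws on $Z^{\mathbb N}$. Equip it with the Kantorovich distance $D$ for the metric $\sum_{i\ge1}2^{-i}\varrho(z_i,z_i')$. This space is separable, and its balls $B(P,s)$ are convex. Write $\pi P$ for the marginal of $P$, so that $W(\pi P,\pi Q)\le D(P,Q)$. The set $\mathcal S_\mu=\{P:\pi P=\mu\}$ is closed and tight, hence compact. Three constructions are needed.

*Changing the marginal.* Given $P$ and $\nu$, pass the coordinates of a process with law $P$ independently through the kernel of an optimal coupling of $\pi P$ and $\nu$. The output has a stationary law $P^\nu$ with marginal $\nu$. Each coordinate moves by $W(\pi P,\nu)$ on average, so

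$$D(P,P^\nu)\le W(\pi P,\nu). \tag{17}$$

In particular $\pi$ is an open map. If $P$ is ergodic, so is $P^\nu$, being a factor of the product of $P$ with an i.i.d. process.

*Completing a mixture.* If $0\le b\le\frac12$ and $b\nu\le\mu$, then $\nu^*=(\mu-b\nu)/(1-b)$ is a probability measure. Since $\nu^*-\mu=\frac b{1-b}(\mu-\nu)$,

$$b\nu+(1-b)\nu^*=\mu,\qquad\nu^*\le2\mu,\qquad W(\nu^*,\mu)\le W(\nu,\mu). \tag{18}$$

*Ergodic approximation.* Concatenate independent copies of $(z_1,\dots,z_n)$ drawn from $P$, and shift the result by an independent uniform phase. The law $P^{[n]}$ so obtained is stationary and has marginal $\pi P$. On the first $m$ coordinates it is within $m/n$ of $P$ in total variation. It is ergodic, because an invariant event has probability zero or one for the sequence of independent blocks, and has the same probability for each phase.

The ergodic laws are thus dense in $\mathcal S_\mu$. They also form a $G_\delta$ set. To see this, fix countably many bounded continuous functions whose span is dense in every $L^2(P)$. The law $P$ is ergodic exactly when, for each of these functions, the variances of its time averages have infimum zero. Each such variance is continuous in $P$.

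### A.3. Necessity in Theorem 1

Fix a continuous strongly consistent estimator and $\varepsilon>0$.

**LEMMA 1** *Let $\mu\in\mathcal D$, and let $O\subset\mathcal S$ be open with $\mu\in\pi(O)$. There exist $P_0\in\mathcal S_\mu$, a number $s>0$ with $B(P_0,2s)\subset O$, an integer $m_0$, and a moment neighbourhood $N$ of $\mu$ such that*

$$Q\Big(\sup_{m\ge m_0}\|T_m-T(\mu)\|>\varepsilon\Big)<\frac14 \tag{19}$$

*for every $Q\in B(P_0,s)$ whose marginal is finitely supported and lies in $N$.*

*Proof.* Put $\eta=1/28$. The events

$$E_n=\Big\{\sup_{m\ge n}\|T_m-T(\mu)\|>\varepsilon\Big\}$$

are open, so the sets $\{P\in\mathcal S_\mu:P(E_n)\le\eta\}$ are closed. Their union contains all ergodic laws in $\mathcal S_\mu$, which form a dense $G_\delta$ set. By Baire's theorem there are $m_0$, $P_0\in\mathcal S_\mu$ and $s>0$ such that $B(P_0,2s)\subset O$ and, with $E=E_{m_0}$,

$$P(E)\le\eta\qquad\text{for all }P\in\mathcal S_\mu\cap B(P_0,2s). \tag{20}$$

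The laws in (20) need not be ergodic.

Let $D(Q,P_0)\le s$ and $\nu=\pi Q$, and suppose that $a\nu\le\mu$ for some $a\in[0,1]$. Put $b=a/2$. By (17), (18) and convexity, the law $bQ+(1-b)P_0^{\nu^*}$ lies in $\mathcal S_\mu$ within distance $s$ of $P_0$. Inequality (20) gives

$$a\,Q(E)\le2\eta. \tag{21}$$

Choose continuous functions $0\le\psi_k\uparrow1_E$, and increasing compact sets $Z_k\subset Z$ with $\mu(Z_k)\to1$. Let $\mathcal C_k$ consist of zero and of all measures $aQ$ with $a\in[0,1]$, $D(Q,P_0)\le s$ and $\pi Q(Z_k)=1$. This set is convex and weakly compact. For $\xi\in\mathcal C_k$ and bounded continuous $g\ge0$ on $Z$, put

$$L(\xi,g)=\xi\psi_k+\mu g-(\pi\xi)g. \tag{22}$$

The infimum over $g$ is $-\infty$ unless $\pi\xi\le\mu$. In the latter case it equals $\xi\psi_k$, which is at most $2\eta$ by (21).

The function $L$ is affine in each variable and continuous in $\xi$. The minimax theorem (FAN, 1953) therefore gives $\inf_g\max_\xi L=\max_\xi\inf_gL\le2\eta$. Choose $g_k$ with $L(\xi,g_k)\le3\eta$ on $\mathcal C_k$. Taking $\xi=0$ and then $\xi=Q$ yields

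$$\mu g_k\le3\eta,\qquad Q\psi_k\le3\eta+(\pi Q)g_k \tag{23}$$

for every probability measure $Q\in\mathcal C_k$.

Every sequence bounded in $L^1(\mu)$ has a subsequence whose arithmetic means converge $\mu$-almost everywhere (KOMLÓS, 1967). Apply this to $\{g_k\}$. Define $g$ as the pointwise upper limit of those means on $\bigcup Z_k$, and as $\infty$ elsewhere. Fatou's lemma gives $\mu g\le3\eta$, so $N=\{\nu:\nu g<4\eta\}$ is a moment neighbourhood of $\mu$.

Let $Q\in B(P_0,s)$ have a finitely supported marginal $\nu\in N$. Then $\nu(Z_k)=1$ for all large $k$, and (23) applies. Average it along the subsequence. Since $\nu$ has finite support, the upper limit can be taken inside the integral. Thus $Q(E)\le3\eta+\nu g<7\eta=1/4$. ∎

It remains to make the choices for different $\mu$ compatible. Fix countable bases of nonempty open sets in $\mathcal S$ and in $\mathcal M$. Enumerate as $(O_j,U_j)$ all pairs of basic sets with $\overline{U_j}\subset\pi(O_j)$.

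For $\mu\in\mathcal D$, first apply Lemma 1 with $O=\mathcal S$. Since $\pi$ is open, there is an index $i(\mu)$ such that $\mu\in U_{i(\mu)}$ and $O_{i(\mu)}$ lies in the ball on which (19) holds.

Next, for every $j\le i(\mu)$ with $\mu\in\overline{U_j}$, apply Lemma 1 with $O=O_j$. Denote the resulting centre and radius by $P_{\mu,j}$ and $s_{\mu,j}$.

Let $m(\mu)$ be the largest of the finitely many integers $m_0$ obtained. Choose a compact set $Z_\mu$ with $\mu(Z\setminus Z_\mu)<1/(8m(\mu))$. Then take $\delta_\mu>0$ so small that:

(a) $\delta_\mu\le s_{\mu,j}$ whenever $s_{\mu,j}$ is defined;

(b) $2\delta_\mu\le W(\mu,U_j)$ for all $j\le i(\mu)$ with $\mu\notin\overline{U_j}$;

(c) for $m=m(\mu)$, one has $\|T_m(z)-T_m(z')\|\le\varepsilon$ whenever $z\in Z_\mu^m$, $z'\in Z^m$ and $\sum_{i\le m}\varrho(z_i,z_i')\le8m\delta_\mu$.

Requirement (c) can be met because $T_m$ is continuous and $Z_\mu^m$ is compact. Finally, let $N_\mu$ be a moment neighbourhood of $\mu$ contained in all the neighbourhoods supplied by the lemma and in

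$$U_{i(\mu)}\cap\{\nu:W(\nu,\mu)<\delta_\mu\}\cap\{\nu:\nu(Z\setminus Z_\mu)<1/(8m(\mu))\}. \tag{24}$$

Suppose that $\mu,\mu'$ satisfy the premise of (8). By symmetry assume $j=i(\mu)\le i(\mu')$. By property 3 of Section 2, there are finitely supported $\nu\in N_\mu$ and $\nu'\in N_{\mu'}$ with $W(\nu,\nu')<\min(\delta_\mu,\delta_{\mu'})$.

Since $\nu\in U_j$, it follows that $W(\mu',U_j)<2\delta_{\mu'}$. By (b), $\mu'\in\overline{U_j}$, so $P=P_{\mu',j}$ and $s=s_{\mu',j}$ are defined. By (17) and (a),

$$Q'=P^{\nu'}\in B(P,s),\qquad Q=(Q')^\nu\in B(P,2s)\subset O_{i(\mu)}. \tag{25}$$

Let $z'$ and $z$ be the coupled processes with laws $Q'$ and $Q$, and put $m=\max(m(\mu),m(\mu'))$. By (19), each of the events

$$\|T_m(z)-T(\mu)\|>\varepsilon,\qquad\|T_m(z')-T(\mu')\|>\varepsilon$$

has probability less than $1/4$.

Suppose that $m=m(\mu)$. By (24), the first $m$ coordinates of $z$ lie in $Z_\mu$ except with probability less than $1/8$. By Markov's inequality, $\sum_{i\le m}\varrho(z_i,z'_i)\le8m\delta_\mu$ except with probability less than $1/8$. Hence, by (c), the event $\|T_m(z)-T_m(z')\|>\varepsilon$ has probability less than $1/4$. If $m=m(\mu')$, the same argument applies with the two processes interchanged.

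With positive probability none of the three events occurs. Therefore $\|T(\mu)-T(\mu')\|\le3\varepsilon$. As $\varepsilon$ was arbitrary, Theorem 1 follows.

### A.4. Proof of Theorem 2

*(i)* Let $T$ be weakly continuous. Choose $\delta_\mu$ so that $W(\mu,\mu')<3\delta_\mu$ implies $\|T(\mu)-T(\mu')\|\le\varepsilon$. Then (8) holds with the balls of radius $\delta_\mu$ in place of $N_\mu$. The construction of A.1, applied to these balls, converges whenever $\mu_m\to\mu$ weakly.

Conversely, suppose that an estimator as in (i) exists, but $\nu_k\to\mu$ in $\mathcal D$ and $\|T(\nu_k)-T(\mu)\|>2\varepsilon$. Fix sequences $x^k$ whose empirical measures converge to $\nu_k$ and are within $1/k$ of it from index $n_k$ on. Build one sequence in stages. At stage $k$, append terms of $x^k$ until the estimate is within $\varepsilon$ of $T(\nu_k)$, the empirical measure is within $1/k$ of $\nu_k$, and the total length exceeds $kn_{k+1}$.

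During stage $k+1$ the newly appended part either has relative weight below $1/k$, or has empirical measure within $1/(k+1)$ of $\nu_{k+1}$. The empirical measures of the whole sequence thus converge to $\mu$, while the estimates do not converge to $T(\mu)$. This is a contradiction.

*(ii)* Suppose, after passing to a subsequence, that $\|T(\nu_k)-T(\mu)\|>2\varepsilon$ for all $k$. Put $b=1/(2C)$. Call $P$ *bounded* if, for every $m$, its $m$-dimensional distribution is at most $C_m\mu^{\otimes m}$ for some constant $C_m$. If $P$ is bounded, so is $P^{[n]}$. For bounded $P\in\mathcal S_\mu$ define

$$M_kP=bP^{\nu_k}+(1-b)P^{\nu_k^*}\in\mathcal S_\mu. \tag{26}$$

By (17) and (18), $M_kP\to P$. The $m$-dimensional distribution of $M_kP$ is at most $C_m(C^m+2^m)\mu^{\otimes m}$, uniformly in $k$. Approximating indicators in $L^1(\mu^{\otimes m})$ by bounded continuous functions gives

$$M_kP(A)\to P(A)\qquad\text{for every Borel }A\subset Z^m. \tag{27}$$

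Write the set of ergodic laws in $\mathcal S_\mu$ as $\bigcap_lG_l$, with $G_l$ open in $\mathcal S_\mu$. The following objects are constructed by induction:

- bounded ergodic laws $P_l\in\mathcal S_\mu$;
- relatively open sets $V_l\ni P_l$ with $\overline{V_l}\subset V_{l-1}\cap G_l$;
- increasing integers $m_l$ and compact sets $A_l\subset\{z\in Z^{m_l}:\|T_{m_l}(z)-T(\mu)\|>\varepsilon\}$.

They will satisfy

$$P_l(A_i)>b/2\qquad\text{for }1\le i\le l. \tag{28}$$

Start with the independent law $P_0$, with $V_0=\mathcal S_\mu$ and $m_0=0$. Given step $l$, use (27) to choose $k$ such that $P'=M_kP_l$ lies in $V_l$ and still satisfies the inequalities (28).

The law $P_l^{\nu_k}$ is ergodic with marginal $\nu_k\in\mathcal D$. By weak consistency and inner regularity, there are $m_{l+1}>m_l$ and a compact set $A_{l+1}$ of the required kind with $P_l^{\nu_k}(A_{l+1})>1/2$. Hence $P'(A_{l+1})>b/2$. For large $n$ the law $P_{l+1}=(P')^{[n]}$ lies in $V_l$ and satisfies all $l+1$ inequalities. It is bounded and ergodic, so $V_{l+1}$ can be chosen.

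Let $P_\infty$ be a cluster point of $\{P_l\}$ in the compact set $\mathcal S_\mu$. It lies in every $\overline{V_l}$ and is therefore ergodic. The sets $A_i$ are closed, so $P_\infty(A_i)\ge b/2$ for all $i$. This contradicts weak consistency.

For a locally bounded model, (ii) shows that a weakly consistent estimator forces weak continuity. The remaining implications follow from (i) and Theorem 1.

### A.5. Proof of Theorem 3

**LEMMA 2** *Let the parameters $A_j:\mathcal D\to Y$ and $e_j:\mathcal D\to[0,\infty)$, $j\ge1$, have strongly consistent estimators $\hat A_j$ and $\hat e_j$. Suppose that $\|A_j-T\|\le e_j$ and $\inf_je_j=0$ at every $\mu\in\mathcal D$. Then $T$ has a strongly consistent estimator, which is continuous if the given ones are.*

*Proof.* Let $\beta:\mathbb R\to[0,1]$ be continuous, equal to 1 on $(-\infty,\varepsilon/4]$ and to 0 on $[\varepsilon/2,\infty)$. At sample size $m$ put

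$$\tau_m=\sum_{j\le m}\beta(\hat e_j)\prod_{i<j}\big(1-\beta(\hat e_i)\big)\,\hat A_j. \tag{29}$$

Choose $J$ with $e_J(\mu)<\varepsilon/4$. Almost surely, for large $m$, the weights in (29) sum to one and vanish beyond $J$. Also, for large $m$, every $j\le J$ with $\hat e_j<\varepsilon/2$ satisfies $\|\hat A_j-T(\mu)\|\le\varepsilon$. The error of $\tau_m$ is thus eventually at most $\varepsilon$. Now apply (16). ∎

Define the training loss of the network by

$$R^r(\nu)=\frac12\int\!\!\int_0^1\big(F_\nu^r(t|v)-1_{\{w\le t\}}\big)^2dt\,d\nu(w,v). \tag{30}$$

Fix $r$ and let $\nu_k\to\nu$ weakly. The numerators and denominators in (5) converge pointwise and are equicontinuous in $(t,v)$, and the limiting denominator is positive. Hence $F^r_{\nu_k}\to F^r_\nu$ locally uniformly. By (6) and tightness, both $q^r_\nu$ and $R^r(\nu)$ are weakly continuous on $\mathcal M$. Their values at $\mu_m$ are therefore continuous strongly consistent estimators of their values at $\mu$.

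Conditioning on $v$ gives

$$R^r(\mu)-R(\mu)=\frac12\int\!\!\int_0^1(F^r_\mu-F_\mu)^2\,dt\,dP_v.$$

Together with (4), (6) and the Cauchy–Schwarz inequality, this yields

$$\frac1{2c}\|q^r_\mu-q_\mu\|^2\le R^r(\mu)-R(\mu)\le\frac c2\|q^r_\mu-q_\mu\|. \tag{31}$$

These quantities tend to zero with $r$. Indeed, for every probability measure $P_v$ on $\mathbb R^d$ and every bounded Borel $f$,

$$\frac{\int f(y)\,\phi((v-y)/r)\,dP_v(y)}{\int\phi((v-y)/r)\,dP_v(y)}\to f(v)\qquad\text{as }r\to0,\text{ for }P_v\text{-almost all }v$$

(GREBLICKI et al, 1984, Lemma 1). Apply this to $F_\mu(u|\cdot)$ for all rational $u$. For $u<t<u'$, uniformly in $w$,

$$1_{\{w\le u\}}-o(1)\le S((t-w)/r)\le1_{\{w\le u'\}}+o(1).$$

So, for almost every $v$, $F_\mu^r(t|v)\to F_\mu(t|v)$ at every continuity point $t$. Bounded convergence gives $\|q^r_\mu-q_\mu\|\to0$.

If $R$ has a strongly consistent estimator, apply Lemma 2 with $A_j=q^{1/j}_\mu$ and $e_j=(2c\,|R^{1/j}(\mu)-R(\mu)|)^{1/2}$. If $q_\mu$ has one, apply it with $A_j=R^{1/j}(\mu)$ and $e_j=c\,\|q_\mu^{1/j}-q_\mu\|$. This proves the equivalence in both classes of estimators.

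Finally, let $\hat q_m$ be strongly consistent. Put $r_m=1/j$, where $j$ is the first index in $\{1,\dots,m\}$ that minimises $\|q^{1/j}_{\mu_m}-\hat q_m\|$. For every fixed $J\le m$,

$$\|q^{r_m}_{\mu_m}-q_\mu\|\le2\|\hat q_m-q_\mu\|+\|q^{1/J}_{\mu_m}-q_\mu\|. \tag{32}$$

Letting $m\to\infty$ and then $J\to\infty$ proves (10).

### A.6. Proof of Theorem 4

Suppose that no representation (11) exists. Let $\nu_k\to\mu$ in $\mathcal D$, with conditional distributions $K_k(v)$ and $K_\mu(v)$. The laws $\Lambda_k$ of the pairs $(v,K_k(v))$ under $\nu_k$ are tight on $\mathbb R^d\times\mathcal K$. Let $\Lambda$ be a subsequential limit. For bounded continuous $f(w)$ and $h(v)$,

$$\int h(v)\,(Kf)\,d\Lambda(v,K)=\lim_k\nu_k(fh)=\mu(fh). \tag{33}$$

Thus under $\Lambda$ the variable $v$ has distribution $P_v$, and the conditional mean of $K$ given $v$ is $K_\mu(v)\in\mathcal K$. By the hypothesis, $K=K_\mu(v)$ almost surely.

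Let $F_K$ be the distribution function of $K$. The map $K\mapsto\frac12\int_0^1F_K(1-F_K)\,dt$ is bounded and continuous, and its integral with respect to $\Lambda_k$ is $R(\nu_k)$. Hence $R(\nu_k)\to R(\mu)$. Theorem 2(i) and Theorem 3 now provide the estimator.

Conversely, suppose that (11) holds with $\gamma$ other than the point mass. Put $\mu=K_0\times\lambda$ and

$$2\varepsilon=\int\!\!\int_0^1|F_K-F_{K_0}|\,dt\,d\gamma(K)>0. \tag{34}$$

Divide $\mathbb R^d$ into $n$ Borel sets of equal $\lambda$-measure. On each set use a conditional distribution drawn independently from $\gamma$. With design $\lambda$, this defines a random $\nu_n\in\mathcal D$ with mean $\mu$. By the law of large numbers, $\|q_{\nu_n}-q_\mu\|\to2\varepsilon$ in probability.

For $0\le g\le M$, the variable $\nu_ng$ is a sum of $n$ independent terms in $[0,M/n]$, so its variance is at most $M^2/n$. For $\mu$-integrable $g\ge0$ one has $E\,\nu_n(g-M)_+=\mu(g-M)_+$, which tends to zero as $M\to\infty$. Therefore $\nu_ng\to\mu g$ in probability for every such $g$.

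Every moment neighbourhood of $\mu$ consequently contains some $\nu\in\mathcal D$ with $\|q_\nu-q_\mu\|>\varepsilon$. Condition (9) fails, and by Theorem 1 no continuous strongly consistent estimator exists.
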